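# The Cost of Rounding Evaluation Points in the Method of Nonuniform Coverings for Partial-Integer Problems

Claude

*Autonomous unpublished manuscript*

The method of nonuniform coverings, which goes back to [1], proves that a record point is nearly optimal by covering the feasible set with sets on which minorants of the objective are large enough. Evtushenko and Posypkin [2, 3] carried the method over to partial-integer problems. Their algorithm rounds the integer coordinates of each point before evaluating the functions there. Having observed a speedup on a test problem, they suggested imposing integrality on purpose. The size of the smallest covering for continuous Lipschitz problems was estimated in [4] for one variable and in [5, 6] for several. The multivariate lower bounds degenerate as the Lipschitz constant used by the method approaches the true one, and they do not compare integer evaluation points with fractional ones. For convex problems with $a$ integer variables, optimality certificates consisting of $2^a$ points are known [7, 8].

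This paper determines by what factor rounding can enlarge the smallest covering. The dimension $n$ is fixed, the norm is Euclidean, the feasible set is known and arbitrary, and one Lipschitz constant is used throughout the search domain. If this constant exceeds the true one by a relative margin $\eta$, we find the exact order of the factor in $\eta$ for any numbers of integer and continuous variables. If the constant is exact and all variables are integer, then in a domain of diameter $M$ the factor has order $M^{\,n-2+2/(n^2+1)}$ for $n\ge4$. For $n=2,3$ only the lower bound is proved. In contrast, for second-order minorants with a common curvature bound, the factor is at most $2^a$.

Let $n=a+b$, where $a\ge1$ and $b\ge0$, and let $\Lambda=\mathbb Z^a\times\mathbb R^b$. We write $x=(x',x'')$ with $x'\in\mathbb R^a$. The *fiber* over $y\in\mathbb Z^a$ is the set $\{x:x'=y\}$. The closed ball with center $c$ and radius $R$ is denoted by $B(c,R)$. All constants implied by $O$, $\Omega$, and $\asymp$ depend only on $n$.

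Let $P$ be a parallelepiped with faces parallel to the coordinate planes and vertices in $\Lambda$, and let $X\subseteq P\cap\Lambda$ be a nonempty compact set. Consider the problem
$$
f_*=\min_{x\in X}f(x) \tag{1}
$$
with accuracy $\epsilon\ge0$. The method uses a constant $\ell$, while $f$ satisfies the Lipschitz condition on $P$ with the constant $(1-\eta)\ell$, where $0\le\eta\le1/2$. An evaluation at $x$ gives the minorant
$$
\mu_x(p)=f(x)-\ell\|p-x\|. \tag{2}
$$
With the best possible record value $f_*$, this minorant excludes the ball $B(x,\rho(x))$, where
$$
\rho(x)=\frac{f(x)-f_*+\epsilon}{\ell}.
$$
The ball is empty if $\rho(x)<0$.

Let $N$ be the least number of such balls with centers in $P$ that cover $X$. Let $N_\Lambda$ be the same number when the centers must lie in $P\cap\Lambda$. The *cost of rounding* is
$$
\Pi(M,\eta)=\sup\frac{N_\Lambda}{N},
$$
where the supremum is over all problems (1) and accuracies $\epsilon$ with $\operatorname{diam}P\le M$ and $N<\infty$.

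The number $N_\Lambda$ limits every deterministic algorithm that evaluates $f$ only on $P\cap\Lambda$, returns an evaluated point $x_r\in X$, and is correct for all $\ell$-Lipschitz objectives. Indeed, the maximum of the minorants (2) over the evaluated points is an $\ell$-Lipschitz function that agrees with $f$ at these points. It must therefore be at least $f(x_r)-\epsilon\ge f_*-\epsilon$ on $X$, which means that the balls cover $X$.

**Theorem 1.** *Let $a\ge1$, $b\ge0$, and $0<\eta\le1/2$. Then*
$$
\sup_M\Pi(M,\eta)\asymp\eta^{-\alpha},\qquad \alpha=\frac{a-1}{2}+\max\Big\{\frac b2,\;b-1\Big\}.
$$

**Theorem 2.** *Let $b=0$, $M\ge\sqrt n$, $0\le\eta\le1/2$, and*
$$
\gamma=\frac{n(n-1)^2}{n^2+1}=n-2+\frac{2}{n^2+1}.
$$
*If $n\ge4$, then*
$$
\Pi(M,\eta)\asymp\min\big\{M^{\gamma},\ \eta^{-(n-1)/2}\big\},
$$
*where the second term is infinite for $\eta=0$. The lower bound also holds for $n=2,3$.*

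Both theorems reduce to a question about one ball. Fix $c\in\mathbb R^n$ and $R\ge0$. We say that $z\in\Lambda$ *serves* a point $p\in\Lambda\cap B(c,R)$ if
$$
\|p-z\|+(1-\eta)\|z-c\|\le R. \tag{3}
$$
Let $T(c,R,\eta)$ be the least number of points of $\Lambda$ that together serve all of $\Lambda\cap B(c,R)$. Every point serves itself, and $T$ does not increase with $\eta$.

**Lemma 1.** *We have $\Pi(M,\eta)\le\sup\{T(c,R,\eta):c\in\mathbb R^n,\ R\le M\}$. Conversely, $\Pi(M,\eta)\ge T(c,R,\eta)$ whenever $M\ge\sqrt n\,(2R+2)$.*

**Proof.** Take a ball $B(c,\rho(c))$ of a smallest covering and set $R=\min\{\rho(c),M\}$. Every point $p\in X$ in this ball lies in $B(c,R)$. Suppose that $z$ serves $p$, and let $\bar z$ be the projection of $z$ onto $P$. Then $\bar z\in\Lambda$, and $\bar z$ is no farther than $z$ from either $c$ or $p$. Hence
$$
\rho(\bar z)\ge R-(1-\eta)\|\bar z-c\|\ge\|p-\bar z\|.
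$$
Thus each ball of the covering can be replaced by at most $T(c,R,\eta)$ balls centered in $P\cap\Lambda$.

For the converse, we may assume that $X=\Lambda\cap B(c,R)$ is nonempty. Choose $P\supseteq B(c,R)$ with edges of length at most $2R+2$, and set
$$
\ell=1,\qquad f(x)=-(1-\eta)\|x-c\|,\qquad \epsilon=R+f_*\ge0 .
$$
Then $\rho(x)=R-(1-\eta)\|x-c\|$, so $N=1$ and $N_\Lambda\ge T(c,R,\eta)$. ∎

The *direction* of a point $x\ne c$ is $(x-c)/\|x-c\|$. For $p\in B(c,R)$ and $z$ different from $c$, put $r=\|p-c\|$ and $s=\|z-c\|$, and let $\theta$ be the distance between their directions. Then
$$
\|p-z\|^2=(r-s)^2+rs\theta^2.
$$
If $s\le r/2$, this gives $\|p-z\|\le r-s+s\theta^2$. Therefore
$$
s\le r/2\ \text{ and }\ s\theta^2\le R-r+\eta s\quad\Longrightarrow\quad z\text{ serves }p. \tag{4}
$$
Conversely, (3) implies $s\le2R$ and
$$
rs\theta^2\le\big(R-(1-\eta)s\big)^2-(r-s)^2\le2R\,(R-r+\eta s).
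$$
Therefore
$$
r\ge R/2\ \text{ and }\ z\text{ serves }p\quad\Longrightarrow\quad s\theta^2\le4(R-r+\eta s). \tag{5}
$$
We also note that, for $R\ge2\sqrt a$, the point of $\Lambda$ nearest to $c$ serves every $p$ with $r\le R/2$.

The upper bounds use Khinchin's flatness theorem [9]. It states that a convex body in $\mathbb R^d$ without integer points has width at most $\omega$ with respect to some linear form $\langle\xi,\cdot\rangle$, where $\xi\in\mathbb Z^d\setminus\{0\}$ and $\omega$ depends only on $d$. The vector $\xi$ can be taken primitive. For the $w$-neighborhood of a segment $[x,x+v]$, the conclusion reads
$$
|\langle\xi,v\rangle|+2w\|\xi\|\le\omega. \tag{6}
$$
Flatness was applied to caps of a large ball in [10], and estimates for the directions in which a ray stays away from a lattice appear in [11]. The lower bounds use averaging over the center of the ball, an idea due to Kendall [12].

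**Lemma 2.** *If $0<\eta\le1/2$, then $T(c,R,\eta)=O(\eta^{-\alpha})$ for all $c$ and $R$.*

**Proof.** Put $\beta=\sqrt\eta$ and $e=\max\{b/2,b-1\}$.

*Step 1. The part of one fiber lying in $B(c,R)$ is served by $O(\eta^{-e})$ of its own points.* This is clear for $b=0$. Let $b\ge1$, and translate and scale so that $c=0$ and $R=1$. A point $z$ of this part serves everything within distance
$$
1-(1-\eta)\|z\|\ \ge\ \psi(z):=\eta+\tfrac14(1-\|z\|^2).
$$
For $h=\eta,2\eta,4\eta,\dots$ with $h\le1$, choose a maximal $h$-separated subset of the layer $h\le\psi<2h$. This subset serves the whole layer.

On the $h/2$-neighborhood of the layer in the fiber, $\|x''\|^2$ ranges over a subinterval of $[0,3]$ of length at most $7h$. The $b$-dimensional volume of this neighborhood is therefore $O(h)$ for $b\ge2$ and $O(\sqrt h)$ for $b=1$. In both cases the subset has $O(h^{-e})$ points. Summing over $h$ proves the claim.

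If $R<2\sqrt a$, only $O(1)$ fibers meet the ball, and the lemma follows. Assume from now on that $R\ge2\sqrt a$. The points with $r\le R/2$ are then served by a single point.

*Step 2. Good fibers.* Put $w=\beta R/80$. Call $y\in\mathbb Z^a\cap B(c',R)$ *good* if the $w$-neighborhood of the segment
$$
\{c'+\tau(y-c'):1/10\le\tau\le1/5\}
$$
contains an integer point.

Let $p$ lie in a good fiber and satisfy $R/2\le r\le R$. Since the last $b$ coordinates are unrestricted, some $z\in\Lambda$ lies within $w$ of a point $c+\tau(p-c)$ with $1/10\le\tau\le1/5$. For this $z$ we have $0<s\le R/4$ and $\theta\le2w/(\tau r)\le\beta/2$.

Choose a maximal $\beta/2$-separated set among the directions of all such $p$, and take one $z$ for each chosen direction. Every such $p$ has $\theta\le\beta$ for one of these $z$ and is served by it, by (4). This uses $O(\beta^{1-n})=O(\eta^{-\alpha})$ points.

*Step 3. There are $O(\beta^{1-a})$ other fibers.* If $y$ is not good, then (6) gives a primitive $\xi\in\mathbb Z^a$ with
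$$
\|\xi\|\le L:=\frac{40\omega}{\beta R},\qquad |\langle\xi,y-c'\rangle|\le10\omega .
$$
For $a=1$, this leaves $O(1)$ values of $y$. Let $a\ge2$. If $L>R$, then $R^2=O(1/\beta)$, and the total number of fibers is $O(R^a)=O(\beta^{1-a})$.

Let $L\le R$. Fix $\xi$ and one of the $O(1)$ possible integer values of $\langle\xi,y\rangle$. Let $q\le R$ be the largest absolute value of a coordinate of $\xi$. The corresponding coordinate of $y$ is determined by the other $a-1$, and these satisfy a linear congruence modulo $q$. Since $\xi$ is primitive, the congruence has $q^{a-2}$ solutions in each cube consisting of $q^{a-1}$ integer points. Hence there are $O(R^{a-1}/\|\xi\|)$ values of $y$. Summing over $\xi$ gives $O(R^{a-1}L^{a-1})=O(\beta^{1-a})$.

By Step 1, these fibers require $O(\beta^{1-a}\eta^{-e})=O(\eta^{-\alpha})$ points. ∎

**Lemma 3.** *If $b\ge1$ and $0<\eta\le1/64$, then $T(c,R,\eta)=\Omega(\eta^{-\alpha})$ for some $c$ and $R$.*

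**Proof.** Put $\beta=\sqrt\eta$. We consider only points $p\in\Lambda$ on the sphere $r=R$. By (5), a point $z\ne c$ that serves such a $p$ has $\theta\le2\beta$.

Let $b=1$, so that $\alpha=(n-1)/2$. Fix $c\notin\Lambda$. As $R\to\infty$, the directions of the points $p$ become dense in the unit sphere. For large $R$, we can therefore choose $\Omega(\beta^{1-n})$ of these points with directions more than $4\beta$ apart. No $z$ serves two of them.

Let $b\ge2$. Put $R=\kappa\beta^{-(a-1)/a}$ with a small constant $\kappa>0$. Set $c''=0$ and choose $c'$ uniformly in $[0,1)^a$. Consider the integer points $y$ with $R/4\le\|y-c'\|\le R/2$. Their expected number is the volume $V\asymp R^a$ of this annulus.

Suppose that $z$ serves a point $p$ of the sphere in the fiber over $y$. Then $z$ lies within $s\theta\le4\beta R$ of $c+(s/R)(p-c)$, where $0\le s/R\le2$. Hence the integer vector $v=y-z'$ has norm at most $R$ and lies within $4\beta R$ of the line $\mathbb R(y-c')$.

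For a fixed $v\ne0$, the expected number of $y$ with this property is $O\big(V(\beta R/\|v\|)^{a-1}\big)$. The sum over $0<\|v\|\le R$ is
$$
O(VR^a\beta^{a-1})=O(\kappa^aV).
$$
Fix $\kappa$ so that this is at most $V/2$. For some $c$, there are then at least $V/2=\Omega(\beta^{1-a})$ fibers whose points on the sphere can be served only from the same fiber.

On the part of such a fiber lying in $B(c,2R)$, the function $\|x-c\|$ has Lipschitz constant at most $\sqrt{63/64}$, because $\|y-c'\|\ge R/4$. Thus (3) gives
$$
\|p-z\|+(1-\eta)\big(R-\sqrt{63/64}\,\|p-z\|\big)\le R,
$$
so $\|p-z\|\le128\eta R$. The points $p$ in the fiber form a $(b-1)$-dimensional sphere of radius at least $R/2$. Each of these fibers therefore needs $\Omega(\eta^{1-b})$ points of its own, and the total is $\Omega(\beta^{1-a}\eta^{1-b})=\Omega(\eta^{-\alpha})$. ∎

We now turn to purely integer problems. The next lemma shows that all points at depth at least $t$ in the ball can be served at a cost that does not depend on $R$.

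**Lemma 4.** *Let $b=0$, $n\ge2$, and $272n/R\le t\le1$. Then*
$$
T(c,R,0)\le\#\{p\in\mathbb Z^n:R-t<\|p-c\|\le R\}+O\big(t^{-n(n-1)/(n+1)}\big).
$$

**Proof.** The points with $r>R-t$ serve themselves, and one point serves those with $r\le R/2$. It remains to treat $R/2<r\le R-t$.

For a unit vector $u$ and $\sigma\ge1$, let $K(u,\sigma)$ be the $\frac18\sqrt{t\sigma}$-neighborhood of the segment $[c+\sigma u,\,c+2\sigma u]$. Put $\sigma_0=t^{-(n-1)/(n+1)}$. Let $\sigma(u)$ be the first of the numbers $\sigma_0,2\sigma_0,4\sigma_0,\dots$ for which $K(u,\sigma)$ contains an integer point. For $\sigma\ge16n/t$, this body contains a ball of radius $\sqrt n/2$. Hence $\sigma(u)\le32n/t$.

For each value $\sigma$, put $\beta_\sigma=\frac14\sqrt{t/\sigma}$ and choose a maximal $\beta_\sigma$-separated subset $W_\sigma$ of $\{u:\sigma(u)=\sigma\}$. For each $u\in W_\sigma$, take an integer point $z\in K(u,\sigma)$. It satisfies $0<s\le17\sigma/8\le R/4$, and its direction is within $\beta_\sigma$ of $u$. Consequently, every remaining $p$ has a chosen $z$ with $s\le r/2$ and
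$$
s\theta^2\le\frac{17\sigma}{8}(2\beta_\sigma)^2\le t\le R-r .
$$
By (4), this $z$ serves $p$.

It remains to count the chosen points. First,
$$
|W_{\sigma_0}|=O(\beta_{\sigma_0}^{1-n})=O\big(t^{-n(n-1)/(n+1)}\big).
$$
If $\sigma>\sigma_0$ and $u\in W_\sigma$, then $K(u,\sigma/2)$ has no integer point. By (6), some nonzero integer vector $\xi$ satisfies
$$
\|\xi\|\le L:=\frac{4\omega}{\sqrt{t\sigma/2}},\qquad |\langle\xi,u\rangle|\le\frac{2\omega}{\sigma}.
$$
For a fixed $\xi$, the second inequality defines an equatorial band of the unit sphere with half-width $h=2\omega/(\sigma\|\xi\|)\ge\beta_\sigma$. This band contains $O(h\beta_\sigma^{1-n})$ points of $W_\sigma$. Since $\sum_{0<\|\xi\|\le L}\|\xi\|^{-1}=O(L^{n-1})$, we obtain
$$
|W_\sigma|=O\big(\sigma^{-1}L^{n-1}\beta_\sigma^{1-n}\big)=O\big(\sigma^{-1}t^{1-n}\big).
$$
The sum over $\sigma$ is $O(\sigma_0^{-1}t^{1-n})=O(t^{-n(n-1)/(n+1)})$. ∎

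The points in the outer shell must be counted uniformly in $c$. For $n\ge5$, much finer lattice point estimates are known [13]. The following elementary bound suffices here and includes $n=4$.

**Lemma 5.** *Let $n\ge4$, $R\ge2$, and $H\ge1$. For every $c$, the number of $p\in\mathbb Z^n$ with $R^2-H\le\|p-c\|^2\le R^2$ is $O\big(R^{n-2}(H+\log R)\big)$.*

**Proof.** Fix the last $n-4$ coordinates of $p$, which can be done in $O(R^{n-4})$ ways. Split the first four coordinates into two pairs $y_1,y_2\in\mathbb Z^2$, and let $c_1,c_2$ be the corresponding parts of $c$. Then $\|y_i-c_i\|\le R$, and $\|y_1-c_1\|^2+\|y_2-c_2\|^2$ lies in a given interval of length $H$.

Let $A_i(j)$ be the number of $y\in\mathbb Z^2\cap B(c_i,R)$ with $jH\le\|y-c_i\|^2<(j+1)H$. The number of pairs $(y_1,y_2)$ is at most the sum of $A_1(j)A_2(j')$ over indices for which $j+j'$ takes one of three values. By the Cauchy–Schwarz inequality, it suffices to show that
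$$
\sum_jA_i(j)^2=O\big(R^2(H+\log R)\big).
$$

This sum is at most the number of pairs $y,\,y+h\in\mathbb Z^2\cap B(c_i,R)$ with
$$
\big|\,2\langle h,y-c_i\rangle+\|h\|^2\big|<H.
$$
The case $h=0$ contributes $O(R^2)$. Otherwise, write $h=gh_0$, where $h_0$ is primitive and $g\ge1$ is an integer, so that $g\|h_0\|\le2R$. The integer $\langle h_0,y\rangle$ takes at most $H/g+1$ values. For each value, the points $y$ lie on a line at spacing $\|h_0\|$, so there are at most $4R/\|h_0\|$ of them. The total is at most
$$
\sum_{g\le2R}\Big(\frac Hg+1\Big)\sum_{0<\|h_0\|\le2R/g}\frac{4R}{\|h_0\|}
=O\Big(R^2\sum_{g\le2R}\Big(\frac H{g^2}+\frac1g\Big)\Big),
$$
as required. ∎

The two terms in Lemma 4 have the same order at the depth $t_0$ defined below. The next lemma shows that, at about this depth, a fixed fraction of the integer points must be served separately.

**Lemma 6.** *Let $b=0$ and $n\ge2$. There are $\kappa>0$ and $R_0\ge1$, depending only on $n$, with the following property. If $R\ge R_0$, $0\le\eta\le\kappa R^{-2\gamma/(n-1)}$, and $c$ is uniform in $[0,1)^n$, then $\mathbb E\,T(c,R,\eta)=\Omega(R^\gamma)$.*

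**Proof.** Put
$$
t_0=R^{-\frac{n^2-1}{n^2+1}},\qquad s_0=R^{\frac{(n-1)^2}{n^2+1}},\qquad D=R^{\frac{n+1}{n^2+1}}.
$$
These quantities satisfy
$$
R^{n-1}t_0=R^\gamma,\qquad s_0(t_0s_0)^{\frac{n-1}2}=1,\qquad t_0D^{n-1}=1,\qquad \frac{t_0}{s_0}=\frac{D^2}{R^2}=R^{-\frac{2\gamma}{n-1}}. \tag{7}
$$
Also, $s_0$ and $D$ are at least $1$ and are $o(R)$.

Let $\kappa\le1/200$ and $t=\kappa t_0$. The shell $S=\{x:R-t\le\|x\|\le R\}$ has volume $V\asymp R^{n-1}t$. For a measurable set $A$, the expected number of $p\in\mathbb Z^n$ with $p-c\in A$ equals the volume of $A$. In particular, $Y=\mathbb Z^n\cap(c+S)$ has expected size $V$. We delete two kinds of points from $Y$.

*Points served by some $z$ with $s\le s_0$.* Almost surely $z\ne c$. By (5) and (7),
$$
s\theta^2\le4(t+\eta s_0)\le8\kappa t_0.
$$
Thus $z-c$, and hence also the integer vector $v=p-z$, lies within $w=\sqrt{8\kappa t_0s_0}$ of the line $\mathbb R(p-c)$. Moreover, $\big|\,\|v\|-R\,\big|\le s_0+1$, which leaves $O(R^{n-1}s_0)$ vectors $v$.

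For each such $v$, the direction of $p$ lies within $O(w/R)$ of $\pm v/\|v\|$. This confines $p-c$ to a part of $S$ of volume $O(tw^{n-1})$. By (7), the expected number of points of this kind is
$$
O(R^{n-1}t\,s_0w^{n-1})=O(\kappa^{(n-1)/2}V).
$$

*Points within distance $D$ of another point of $Y$.* Let $v$ be an integer vector with $0<\|v\|\le D$. If $x$ and $x+v$ both lie in $S$, then
$$
\Big|\Big\langle x,\frac v{\|v\|}\Big\rangle+\frac{\|v\|}2\Big|\le\frac{Rt}{\|v\|}.
$$
For large $R$, this slab lies in the region $|\langle x,v/\|v\|\rangle|\le R/2$. There, the sections of $S$ orthogonal to $v$ have $(n-1)$-dimensional volume $O(R^{n-2}t)$. The set of such $x$ therefore has volume $O(R^{n-1}t^2/\|v\|)$. Summing over $v$ and using (7), we find that the expected number of points of this kind is
$$
O(R^{n-1}t^2D^{n-1})=O(\kappa V).
$$

Fix $\kappa$ so small that at least $V/2$ points remain in expectation. Suppose that one $z$ serves two remaining points $p$ and $\tilde p$. Then $s>s_0$, and (5) and (7) give $\theta^2\le8\kappa D^2/R^2$ for both of them. Hence
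$$
\|p-\tilde p\|\le2\sqrt{8\kappa}\,D+t\le D,
$$
which is impossible. Thus $T$ is at least the number of remaining points, and $\mathbb E\,T\ge V/2=\Omega(R^\gamma)$. ∎

**Proof of Theorem 2.** Let $n\ge4$. For large $R$, apply Lemma 4 with $t=t_0$ and Lemma 5 with $H=2Rt_0=2R^{2/(n^2+1)}$. Both resulting terms are $O(R^\gamma)$. For bounded $R$, we have $T=O(1)$. Together with Lemmas 1 and 2, this gives the upper bound.

For the lower bound, let $n\ge2$ and
$$
R=\min\Big\{\frac{M}{4\sqrt n},\ \Big(\frac\kappa\eta\Big)^{(n-1)/(2\gamma)}\Big\}.
$$
Then $R^\gamma\asymp\min\{M^\gamma,\eta^{-(n-1)/2}\}$. If $R\ge R_0$, apply Lemmas 6 and 1. Otherwise, the trivial bound $\Pi\ge1$ suffices. ∎

**Proof of Theorem 1.** The upper bound follows from Lemmas 1 and 2. If $\eta>1/64$ or $n=1$, the lower bound follows from $\Pi\ge1$. In the remaining cases, it follows from Lemmas 1 and 3 when $b\ge1$, and from the lower bound of Theorem 2 with $M\to\infty$ when $b=0$. ∎

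Averaging Lemma 4 over $c$ replaces the number of points in the shell by its volume. With Lemma 6, this gives $\mathbb E\,T(c,R,0)\asymp R^\gamma$ as $R\to\infty$ for every $n\ge2$. For $n=2,3$, the argument lacks only a sufficiently strong shell estimate that is uniform in $c$, and the worst-case order at $\eta=0$ is not determined here.

For differentiable objectives, [2] recommends the minorant
$$
\mu_x(p)=f(x)+\langle f_x(x),p-x\rangle+\frac k2\|p-x\|^2, \tag{8}
$$
where $k$ is a lower bound for the spectrum of the Hessian. Assume that one number $k$ is used on all of $P$, so that $f(x)-\frac k2\|x\|^2$ is convex on $P$. Define $N$ and $N_\Lambda$ as before, with the sets $\{p\in P:\mu_x(p)\ge f_*-\epsilon\}$ in place of the balls. The following statement adapts the certificates of [7, 8] and is included for comparison.

**Theorem 3.** *For the minorants (8) with a common constant $k$, we have $N_\Lambda\le2^aN$. The factor $2^a$ cannot be reduced.*

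**Proof.** Fix $c\in P$. The function $F=f-\mu_c$ is convex and nonnegative on $P$, and $\mu_z-\mu_c$ is its affine tangent function at $z$. For each of the finitely many fibers that meet $P$, say the fiber over $y$, let $z_y$ minimize $F$ on its intersection with $P$. On this intersection, $\mu_{z_y}-\mu_c\ge F(z_y)\ge0$. Thus the convex set
$$
C_y=\{p':p\in P,\ \mu_{z_y}(p)<\mu_c(p)\}\subset\mathbb R^a
$$
does not contain $y$, and the sets $C_y$ have no common integer point.

By Doignon's theorem [7], a finite family of convex sets in $\mathbb R^a$ with no common integer point has a subfamily of at most $2^a$ sets with the same property. The maximum of the corresponding minorants $\mu_{z_y}$ is at least $\mu_c$ on $P\cap\Lambda$. Applying this to each center of a smallest covering proves the inequality.

For sharpness, take $P=[0,1]^n$, $X=P\cap\Lambda$, $c=(1/2,\dots,1/2)$, $k=0$, $\epsilon=1$, and
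$$
f(x)=\big(4\|x'-c'\|^2/a\big)^a.
$$
Then $f_*=1$ and $\mu_c=0$, so $N=1$. For $z,p\in X$, we have $\mu_z(p)=1-4\|p'-z'\|^2$, which is negative when $p'\ne z'$. Hence $N_\Lambda=2^a$. ∎

The results are collected in the table. The first three rows give orders of magnitude, and the last is exact.

Largest increase in the size of the smallest covering caused by rounding

| Minorant | Variables | Factor |
|---|---|---|
| (2), margin $\eta>0$, any diameter | $b\le2$ | $\eta^{-(n-1)/2}$ |
| (2), margin $\eta>0$, any diameter | $b\ge2$ | $\eta^{-(n+b-3)/2}$ |
| (2), exact constant, diameter $M$ | $b=0,\ n\ge4$ | $M^{\,n-2+2/(n^2+1)}$ |
| (8), common constant $k$ | any $b$ | $2^a$ |

The following example shows what these bounds mean for imposing integrality on purpose. Let $n\ge2$, $\ell=1$, and $\epsilon=0$, and consider
$$
f(x)=-\|x-c\|\to\min,\qquad g(x)=\|x-c\|^2-R^2\le0 .
$$
The feasible set is known to the method, while $f$ is known only to be $1$-Lipschitz. In the continuous problem, two evaluations, one at $c$ and one at a boundary point, give a minimizer and prove its optimality.

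Now require all variables to be integer. The covering radii become $\rho(x)\le R-\|x-c\|$, so $N_\Lambda\ge T(c,R,0)$. By Lemma 6, for every large $R$ there is a center $c$ for which any algorithm of the kind described before Theorem 1 needs $\Omega(R^\gamma)$ evaluations. The exponent is $2/5$, $6/5$, $36/17$, and $40/13$ for $n=2,3,4,5$, respectively. No change in the branching rule or in the order of the search can avoid this cost. Yet one evaluation at the fractional point $c$ still gives a ball that covers the whole feasible set.

All the lower bounds for the minorant (2) use feasible sets of the form $\Lambda\cap B(c,R)$. Whether the same orders are attained when $X=P\cap\Lambda$ is not settled here.
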